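\documentclass[reqno,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MLE}{\mathrm{MLE}}
\newcommand{\COV}{\mathrm{COV}}
\newcommand{\QCM}{\mathrm{QCM}}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}

\title[Scale-ratio statistics for the one-sided L\'evy distribution]{A short proof of asymptotic normality of scale-ratio goodness-of-fit statistics for the one-sided L\'evy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
P\k{a}czek, Jelito, Pitera, and Wy\l{}oma\'nska showed that three scale-ratio test statistics are asymptotically normal for i.i.d.\ samples from the one-sided L\'evy distribution. In this note we give a short, self-contained proof of their result. It rests on comparing two partial sums of the ordered sample, and it requires neither a multivariate limit theorem nor the delta method. All fixed quantile splits $0\le a<b<1$ are covered. The proof also identifies the limit variances and shows that they are positive, provided that the statistic based on two splits uses two different ones.
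\end{abstract}

\maketitle

\section{Introduction}

The one-sided L\'evy distribution is the positive stable law of index $1/2$, see \cite{Nolan} for background. Its mean is infinite, so goodness-of-fit tests for it usually work with transformed or trimmed samples; see \cite{BK,LM,PJPW} and the references given there. One way to obtain a test is to divide one estimator of the scale parameter by another. Three such statistics, $V_n$, $O_n$, and $T_n$, are studied in \cite{PJPW}. The first is credited there, together with its limit law, to Kumari and Bhati. The other two involve quantile conditional means, that is, trimmed means. The main theoretical result of \cite{PJPW}, Proposition~4, states that under the null hypothesis all three have centred normal limits, with positive variances that do not depend on the scale.

The proof in \cite{PJPW} imports expansions of conditional means and variances from three lemmas of \cite{JP}, whose technique goes back to Stigler \cite{Stigler}. It then applies the central limit theorem to a five-dimensional vector and finishes with the delta method. The positivity of the resulting variances is stated but not checked. The most direct general treatment of the trimmed part that we know is that of Wei and Zitikis \cite{WZ}, developed further in \cite{GWZ}. They convert integrals of quantile functions into integrals of distribution functions and bound the gap between the two.

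In the present note we work directly with the ordered sample. After subtracting a population quantile $q$ from every observation, we compare two partial sums of the same sorted list. The first stops at a fixed rank and is the one we need. The second stops where the terms change sign and is exactly a sum of i.i.d.\ variables. Their difference is bounded in one sentence. One estimate, for one endpoint, then replaces the lemmas of \cite{JP}, and also the integral identities of \cite{WZ} and the passage from those integrals back to sums. Conditional variances, covariance matrices, and gradients do not appear. Each test statistic is reduced to a normalised sum of values of one explicit function, and positivity of the variance can be read off from that function.

We do not claim a new probabilistic principle. Comparing a fixed rank with a random count is the idea used in \cite{Stigler,JP}, and our inequality \eqref{eq:key} is a discrete counterpart of \cite[Corollary~3.1]{WZ}. Approximating a trimmed mean by a Winsorised sum is classical, see e.g.\ \cite{GH}, and so is the use of influence functions, see \cite{vdV}. Our contribution is the reduction of the whole proof to a few elementary steps, together with the verification of non-degeneracy. The only limit theorems we use are the law of large numbers, the one-dimensional central limit theorem, and Slutsky's lemma.

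Section~\ref{S:prelim} fixes the notation, Section~\ref{S:stat} states the limit laws, and Section~\ref{S:concl} contains closing comments. The complete proof is in the Appendix.

\section{Preliminaries}\label{S:prelim}

For $c>0$, we write $X\sim Lv(c)$ if $c/X$ has the chi-squared distribution with one degree of freedom. Equivalently, $\mathbb P[X\le x]=2-2\Phi(\sqrt{c/x})$ for $x>0$, where $\Phi$ is the standard normal distribution function. Throughout, $W\sim Lv(1)$. The density of $W$ is positive on $(0,\infty)$, so its distribution function $F$ is continuous and strictly increasing on $[0,\infty)$. We denote the inverse of $F$ by $Q\colon[0,1)\to[0,\infty)$; in particular, $Q(0)=0$. A \emph{quantile split} is a pair $(a,b)$ with $0\le a<b<1$, and the corresponding quantile conditional mean (QCM) of $W$ is
\[
\mu(a,b):=\E[W\mid Q(a)\le W\le Q(b)]=\frac1{b-a}\int_a^b Q(u)\,du\in(0,\infty).
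\]

Let $X_1,\dots,X_n$ be an i.i.d.\ sample from $Lv(c)$, with order statistics $X_{(1)}\le\dots\le X_{(n)}$. Put $Y_i:=1/X_i$ and $Z_i:=\ln Y_i$, denote their sample means by $\bar Y_n$ and $\bar Z_n$, and let
\[
S_n:=\frac1n\sum_{i=1}^n(Y_i-\bar Y_n)(Z_i-\bar Z_n).
\]
With $[\,\cdot\,]$ denoting the integer part, the three estimators of $c$ that we need are
\[
\hat c_{\MLE}:=\frac1{\bar Y_n},\qquad
\hat c_{\COV}:=\frac2{S_n},\qquad
\hat c_{\QCM}(a,b):=\frac{\sum_{i=[na]+1}^{[nb]}X_{(i)}}{([nb]-[na])\,\mu(a,b)}.
\]
They are almost surely well defined and positive as soon as $n\ge2$ and $[nb]>[na]$.

Next, we attach a function on $(0,\infty)$ to each estimator. Let $\nu:=\E[\ln(1/W)]$ and $w_{a,b}(x):=\min\{x,Q(b)\}-\min\{x,Q(a)\}$, and set
\begin{gather*}
\psi_{\MLE}(x):=1-\frac1x,\qquad
\psi_{\COV}(x):=1-\frac12\Big(\frac1x-1\Big)\Big(\ln\frac1x-\nu\Big),\\
\psi_{a,b}(x):=\frac{w_{a,b}(x)-\E[w_{a,b}(W)]}{(b-a)\,\mu(a,b)}.
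\end{gather*}
None of these functions depends on $c$. All are square integrable under $Lv(1)$, because $w_{a,b}$ is bounded and both $1/W$ and $\ln W$ have finite moments of every order.

\section{Scale-ratio statistics and their limit laws}\label{S:stat}

In this section we recall the statistics from \cite{PJPW} and state their limits as $n\to\infty$. The sample is always i.i.d.\ from $Lv(c)$ with an arbitrary $c>0$, and the splits do not depend on $n$. The benchmark statistic is
\[
V_n:=\sqrt n\left(\frac{\hat c_{\COV}}{\hat c_{\MLE}}-1\right),
\qquad\text{and we put}\quad \psi_V:=\psi_{\COV}-\psi_{\MLE}.
\]

\begin{proposition}\label{pr:V}
We have $V_n\dto\mathcal N(0,\tau_V^2)$, where $\tau_V^2:=\E[\psi_V(W)^2]>0$.
\end{proposition}

\subsection{The ratio of two QCM estimators}
Given splits $(a_1,b_1)$ and $(a_2,b_2)$, let
\[
O_n:=\sqrt n\left(\frac{\hat c_{\QCM}(a_1,b_1)}{\hat c_{\QCM}(a_2,b_2)}-1\right),
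\qquad \psi_O:=\psi_{a_1,b_1}-\psi_{a_2,b_2}.
\]

\begin{proposition}\label{pr:O}
If $(a_1,b_1)\ne(a_2,b_2)$, then $O_n\dto\mathcal N(0,\tau_O^2)$, where $\tau_O^2:=\E[\psi_O(W)^2]>0$.
\end{proposition}

The two splits may overlap or be nested. The assumption that they differ is implicit in \cite{PJPW} and cannot be dropped, since equal splits give $O_n=0$.

\subsection{The ensemble statistic}
Given a split $(a,b)$, let
\[
T_n:=\sqrt n\left(\frac{\hat c_{\COV}+\hat c_{\QCM}(a,b)}{2\,\hat c_{\MLE}}-1\right),
\qquad \psi_T:=\frac{\psi_{\COV}+\psi_{a,b}}2-\psi_{\MLE}.
\]

\begin{proposition}\label{pr:T}
We have $T_n\dto\mathcal N(0,\tau_T^2)$, where $\tau_T^2:=\E[\psi_T(W)^2]>0$.
\end{proposition}

The three statements are proved together, as Proposition~\ref{pr:main} in the Appendix.

\section{Conclusions}\label{S:concl}

The null limit laws of $V_n$, $O_n$, and $T_n$ follow from one elementary fact, applied to a ratio, to a trimmed sum, and to a sample covariance. In each case the error of linearisation is at most a quantity of order $n^{-1/2}$ times a quantity that tends to zero. The infinite mean of the L\'evy distribution causes no difficulty, because the upper quantile level is below one. The argument also expresses each limit variance as a one-dimensional integral, which can be evaluated numerically for any fixed splits.

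\section*{Appendix}

The following statement is \cite[Proposition~4]{PJPW}, with the variances made explicit.

\begin{proposition}\label{pr:main}
Let $X_1,X_2,\dots$ be i.i.d.\ with distribution $Lv(c)$, $c>0$. Fix quantile splits $(a,b)$ and $(a_1,b_1)\ne(a_2,b_2)$. Then, as $n\to\infty$,
\[
V_n\dto\mathcal N(0,\tau_V^2),\qquad
O_n\dto\mathcal N(0,\tau_O^2),\qquad
T_n\dto\mathcal N(0,\tau_T^2),
\]
and the variances defined in Section~\ref{S:stat} are finite, positive, and independent of $c$.
\end{proposition}

\begin{proof}
Multiplying the sample by a positive constant multiplies each estimator by that constant and leaves the three statistics unchanged. Hence we may take $c=1$.

Write $A_n\approx B_n$ if $\sqrt n(A_n-B_n)\to0$ in probability. We shall use three times the fact that
\begin{equation}\label{eq:prod}
A_nB_n\approx0\quad\text{if $\sqrt nA_n$ is bounded in probability and $B_n\overset{\mathbb P}{\to}0$.}
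\end{equation}
We say that $\theta_n$ has \emph{influence function} $\psi$ if
\[
\theta_n\approx1+\frac1n\sum_{i=1}^n\psi(X_i),\qquad \E[\psi(W)]=0,\qquad \E[\psi(W)^2]<\infty.
\]
In that case $\sqrt n(\theta_n-1)\dto\mathcal N(0,\E[\psi(W)^2])$, by the central limit theorem and Slutsky's lemma.

\smallskip
\emph{Step 1: ratios.} If $\theta_n$ and $\eta_n$ have influence functions $\psi$ and $\varphi$, then $\theta_n/\eta_n$ has influence function $\psi-\varphi$. Indeed, by \eqref{eq:prod},
\[
\theta_n/\eta_n-1=(\theta_n-\eta_n)+(\theta_n-\eta_n)(1/\eta_n-1)\approx\theta_n-\eta_n .
\]

\smallskip
\emph{Step 2: the QCM estimator.} Fix $p\in(0,1)$ and $n\ge1/p$. Let $q:=Q(p)$, $k:=[np]$, and $N:=\#\{i\le n:X_i\le q\}$. Then
\begin{equation}\label{eq:key}
\Big|\sum_{i=1}^{k}(X_{(i)}-q)-\sum_{i=1}^{N}(X_{(i)}-q)\Big|\le|N-k|\cdot|X_{(k)}-q|,
\end{equation}
because each $X_{(i)}$ that occurs in only one of the two sums lies between $q$ and $X_{(k)}$.

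Since $N$ is binomial with parameters $n$ and $p$, the ratio $(N-k)/\sqrt n$ is bounded in probability. Also, $X_{(k)}\to q$ almost surely: for $\varepsilon>0$, the proportions of observations not exceeding $q-\varepsilon$ and $q+\varepsilon$ tend to $F(q-\varepsilon)<p$ and $F(q+\varepsilon)>p$, while $k/n\to p$. By \eqref{eq:prod}, the right-hand side of \eqref{eq:key}, divided by $n$, is $\approx0$. The second sum in \eqref{eq:key} equals $\sum_{i=1}^n(\min\{X_i,q\}-q)$, and $k/n\approx p$. Therefore
\begin{equation}\label{eq:lin}
\frac1n\sum_{i=1}^{[np]}X_{(i)}\approx\frac1n\sum_{i=1}^n\min\{X_i,Q(p)\}-(1-p)Q(p).
\end{equation}
This is also true for $p=0$, when both sides vanish.

The right-hand side of \eqref{eq:lin} has expectation $\int_0^pQ(u)\,du$. Subtracting \eqref{eq:lin} for $p=a$ from \eqref{eq:lin} for $p=b$ thus gives
\[
\frac1n\sum_{i=[na]+1}^{[nb]}X_{(i)}\approx(b-a)\mu(a,b)+\frac1n\sum_{i=1}^n\big(w_{a,b}(X_i)-\E[w_{a,b}(W)]\big).
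\]
Now divide by $(b-a)\mu(a,b)$, and then, using Step~1, by $\frac{[nb]-[na]}{n(b-a)}\approx1$. We find that, for every split, $\hat c_{\QCM}(a,b)$ has influence function $\psi_{a,b}$.

\smallskip
\emph{Step 3: the MLE and COV estimators.} The variable $Y_1$ has mean $1$ and density $g(y)=(2\pi y)^{-1/2}e^{-y/2}$, $y>0$. Since $(2yg(y))'=(1-y)g(y)$, integration by parts yields
\[
\E[(Y_1-1)(Z_1-\nu)]=\int_0^\infty(\ln y-\nu)(y-1)g(y)\,dy=\int_0^\infty2g(y)\,dy=2.
\]
Moreover, by \eqref{eq:prod},
\[
S_n=\frac1n\sum_{i=1}^n(Y_i-1)(Z_i-\nu)-(\bar Y_n-1)(\bar Z_n-\nu)\approx\frac1n\sum_{i=1}^n(Y_i-1)(Z_i-\nu).
\]
So $\bar Y_n$ and $S_n/2$ have influence functions $-\psi_{\MLE}$ and $-\psi_{\COV}$. By Step~1 with $\theta_n=1$, their reciprocals $\hat c_{\MLE}$ and $\hat c_{\COV}$ have influence functions $\psi_{\MLE}$ and $\psi_{\COV}$.

\smallskip
\emph{Step 4: the limits.} By Steps 1--3, the ratios in $V_n$, $O_n$, and $T_n$ have influence functions $\psi_V$, $\psi_O$, and $\psi_T$. This proves the three convergences.

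These functions are continuous and $W$ has a positive density on $(0,\infty)$, so a limit variance is zero only if the corresponding function vanishes identically. As $x\to\infty$, we have $\psi_{\COV}(x)\to-\infty$, while $\psi_{\MLE}(x)$ and $\psi_{a,b}(x)$ stay bounded. Hence $\tau_V^2>0$ and $\tau_T^2>0$. Finally, $\psi_{a,b}$ is strictly increasing between $Q(a)$ and $Q(b)$ and constant on either side, so it determines $(a,b)$. Different splits therefore give $\psi_O\not\equiv0$, that is, $\tau_O^2>0$.
\end{proof}

\end{document}
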